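# Noise Limits of Certified Learning of Incremental ISS Controllers for Fully Actuated Polynomial Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers enforcing incremental input-to-state stability ($\delta$-ISS) can be learned from noise-free trajectories of a polynomial system. The standard extension to noisy data seeks one Lyapunov function for all plants consistent with the data. We determine, up to a universal constant, how much noise this approach can tolerate. We consider fully actuated systems with $n\ge2$ states, all monomials up to an even degree $d$, sufficiently rich data with energy-bounded derivative noise, and static feedback with an unrestricted additive external input. The data define relative uncertainties $\delta_1\ge\dots\ge\delta_n$ of the input matrix. Let $\eta$ be the Euclidean norm of the largest $\min\{n,d\}$ of them. If $\eta<4/5$, some controller admits a common $\delta$-ISS Lyapunov function. If $\eta\ge\sqrt{2\pi}$, no locally Lipschitz controller admits a continuously differentiable one, of any form. Nevertheless, one polynomial controller makes every consistent plant $\delta$-ISS whenever $\delta_1<1$. For equal uncertainties, common certificates therefore lose a factor of order $\sqrt{\min\{n,d\}}$ in noise tolerance, and common quadratic certificates have the exact threshold $2\sqrt d/(d+1)$. We evaluate these limits for a rigid spacecraft.

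## I. Introduction

Tracking, synchronization, and symbolic abstraction all rely on comparing two trajectories of a nonlinear system. Incremental input-to-state stability ($\delta$-ISS) bounds their distance in terms of their initial distance and the mismatch of their inputs. It is usually certified by a $\delta$-ISS Lyapunov function [1].

Zaker, Angeli, and Lavaei [2] construct such a function, together with a controller, from two trajectories of an unknown polynomial system. Their conditions make the closed loop exactly linear, which requires exact data. They describe an energy-bounded model of derivative noise and leave its treatment open.

With noise, the data determine only a set of plants. The usual remedy is a *common* Lyapunov function for the whole set. When the resulting program is infeasible, one may hope that a richer controller or Lyapunov function would succeed. We identify a noise level beyond which neither helps, and show that it can lie far below the level at which $\delta$-ISS control becomes impossible.

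**Related Literature.** Common Lyapunov functions are central to the informativity approach to noisy data [3]. They also underlie data-driven stabilization [4], [5] and input-to-state stabilization [6] of polynomial systems. For incremental properties, [7] gives sufficient conditions for contraction in a constant metric under constraints on the Jacobian of the dictionary. The work [8] enforces contraction on a compact set from noisy data when the input matrix is known, while [9] gives model-based conditions and limitations for structured polynomial systems. Exact noise limits for scalar linear plants appear in [10], where a common gain and a common quadratic certificate have the same limit. We know of no earlier bound that separates $\delta$-ISS control from its common certification over all static controllers and all Lyapunov functions.

The closest mathematical precedent is Kovalev's theory of $\delta$-monotone maps [11]. In the plane these maps are quasiconformal, which bounds their growth [12]. This accounts for the constant in our quadratic threshold, for which we give a direct proof. The main new step is a growth obstruction for Lyapunov functions with arbitrary gradients, where no inner-product monotonicity is available. It uses a topological lemma of Dol'nikov [13] and of Živaljević and Vrećica [14]. Our constructions borrow the symmetric–triangular factorization of adaptive control [15], non-Euclidean contraction norms [16], and the spherical extremal example for the little Grothendieck inequality [17].

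**Core Contributions.** We treat fully actuated plants with a full monomial dictionary, sufficiently rich data, and unrestricted external inputs. The impossibility results also require that $d$ be even or that the fitted drift have degree below $d$.

- We bound the noise that any common $\delta$-ISS Lyapunov function can tolerate under any static controller (Theorem 3.7). The leading constant is optimal as $d\to\infty$ (Proposition 3.12).
- We match this bound within a universal factor for every such data set (Corollary 3.11).
- We construct one polynomial controller with plant-dependent certificates whenever all consistent input matrices have full row rank (Theorem 3.10). The gap between control and common certification is thus unbounded.

**Organization.** Section II defines the systems, the certificates, and the problem. Section III describes the consistent plants and proves the bounds. Section IV treats a spacecraft, and Section V concludes.

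## II. Problem Description

**Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $A^\dagger$ for the pseudoinverse, and $g'$ for the Jacobian of $g$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Positive constants $c,C$ may change between occurrences. With $\omega$ uniform on the unit sphere of $\mathbb R^\ell$, define

$$
\mu_d=\frac{2\sqrt d}{d+1},\qquad
\kappa_\ell=\frac1{\sqrt\ell\,\mathbb E|\omega_1|},\qquad
\zeta_{\ell,d}=\frac{d+\ell-1}{\ell\,\mathbb E|Z\omega|},
$$

where $Z=\operatorname{diag}(d,1,\dots,1)\in\mathbb R^{\ell\times\ell}$. For a standard Gaussian vector $\xi\in\mathbb R^\ell$, one has $\kappa_\ell=\sqrt{\pi/(2\ell)}\,\mathbb E|\xi|$. Hence $\kappa_\ell\le\sqrt{\pi/2}$, with equality in the limit $\ell\to\infty$. Also $\zeta_{\ell,d}<1$ for $\ell,d\ge2$, because $\mathbb E|Z\omega|>\mathbb E\,\omega^\top Z\omega$.

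**Definition 2.1.** A *plant* is a system

$$
\dot x=AF(x)+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$

where $m\ge n\ge2$ and $F(x)\in\mathbb R^N$ lists all monomials of degrees $1,\dots,d$, with $d\ge2$. A *controller* is a law $u=k(x)+\hat u$, where $k$ is locally Lipschitz and the external input $\hat u$ ranges over $\mathbb R^m$.

This is the dictionary prescribed in [2] when only a degree bound is known.

**Definition 2.2** ([1]). A closed loop is *$\delta$-ISS* if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, any two solutions under locally essentially bounded external inputs satisfy

$$
|x(t)-\tilde x(t)|\le\beta(|x(0)-\tilde x(0)|,t)+\gamma(|\hat u-\hat{\tilde u}|_\infty),\qquad t\ge0.
$$

**Definition 2.3.** Fix a controller and a set of plants. Let $\mathcal L\mathbf V$ denote the derivative of $\mathbf V(x,\tilde x)$ along two copies of a closed loop, and put $e=x-\tilde x$. A $C^1$ function $\mathbf V$ is a *common $\delta$-ISS Lyapunov function*, or *common certificate*, if there are $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ such that, for every plant in the set,

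$$
\alpha_1(|e|)\le\mathbf V\le\alpha_2(|e|),\qquad
|e|\ge\alpha_4(|\hat u-\hat{\tilde u}|)\ \Rightarrow\ \mathcal L\mathbf V\le-\alpha_3(|e|).
$$

It is *exponential* if, for some positive constants,

$$
\underline\alpha|e|^2\le\mathbf V\le\overline\alpha|e|^2,\qquad
\mathcal L\mathbf V\le-\epsilon\mathbf V+\rho|\hat u-\hat{\tilde u}|^2. \tag{2}
$$

It is *quadratic* if, in addition, $\mathbf V=e^\top Pe$.

The certificates of [2, Theorem 2.3] are the smooth exponential ones. Our controllers have $k(0)=0$, so comparison with the zero solution and integration of (2) give forward completeness and $\delta$-ISS.

> **Problem 2.4.** Given noisy data from (1), determine when some controller admits a common certificate for all consistent plants. Compare this with the existence of one controller making each of them $\delta$-ISS.

## III. Data-Driven Framework

Take $T$ samples from any number of trajectories. The columns of $\mathbf J$, $\mathbf U$, and $\mathbf X_1$ hold the values of $F(x)$, $u$, and the measured derivative. As in [2, Remark 3.1], the derivative error $\Delta$ satisfies $\Delta\Delta^\top\preceq\Lambda\Lambda^\top$ with $\Lambda$ known. A plant is *consistent* if $\mathbf X_1-A\mathbf J-B\mathbf U$ obeys this bound. Define

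$$
\begin{gathered}
K_0=\mathbf U\mathbf J^\dagger,\quad \mathbf U_\perp=\mathbf U-K_0\mathbf J,\quad
A_0=\mathbf X_1\mathbf J^\dagger,\quad B_0=\mathbf X_1\mathbf U_\perp^\dagger,\\
\mathbf R=\mathbf X_1-A_0\mathbf J-B_0\mathbf U_\perp,\qquad Q=\Lambda\Lambda^\top-\mathbf R\mathbf R^\top .
\end{gathered}
$$

**Assumption 3.1.** The matrix $[\mathbf J^\top\ \mathbf U^\top]^\top$ has full row rank, $Q\succ0$, and $\operatorname{rank}B_0=n$.

Thus the data are rich, the consistent set has an interior, and the least-squares model is fully actuated. This assumption holds throughout. The impossibility results need one more.

**Assumption 3.2.** Either $d$ is even, or $A_0F$ has degree less than $d$.

The *noise spectrum* $\delta_1\ge\dots\ge\delta_n>0$ consists of the reciprocals of the singular values of $Q^{-1/2}B_0(\mathbf U_\perp\mathbf U_\perp^\top)^{1/2}$. We put

$$
D=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad S=[D^{-1}\ \ 0]\in\mathbb R^{n\times m},\qquad \eta_\ell=(\delta_1^2+\dots+\delta_\ell^2)^{1/2}.
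$$

We first normalize the familiar matrix ellipsoid of consistent plants [5].

**Lemma 3.3.** After a linear change of state and an invertible feedback transformation, the consistent plants are exactly

$$
\dot x=f_0(x)+Sw+\Upsilon\begin{bmatrix}\Phi(x)\\ w\end{bmatrix},\qquad\|\Upsilon\|\le1. \tag{3}
$$

Here $f_0$ has the degree of $A_0F$, and the entries of $\Phi$ span the same polynomials as those of $F$. Controllers correspond bijectively to laws $w=k(x)+\hat w$.

*Proof.* We have

$$
\mathbf X_1-A\mathbf J-B\mathbf U=(A_0-A-BK_0)\mathbf J+(B_0-B)\mathbf U_\perp+\mathbf R .
$$

The row spaces of $\mathbf J$, $\mathbf U_\perp$, and $\mathbf R$ are orthogonal. Consistency is therefore equivalent to

$$
\big\|Q^{-1/2}\big[(A+BK_0-A_0)(\mathbf J\mathbf J^\top)^{1/2}\quad(B-B_0)(\mathbf U_\perp\mathbf U_\perp^\top)^{1/2}\big]\big\|\le1 .
$$

Write $Q^{-1/2}B_0(\mathbf U_\perp\mathbf U_\perp^\top)^{1/2}=O_1SO_2^\top$ with $O_1,O_2$ orthogonal. Substitute $u=K_0F(x)+(\mathbf U_\perp\mathbf U_\perp^\top)^{1/2}O_2w$ and take $O_1^\top Q^{-1/2}x$ as the new state. This gives (3), with $f_0=O_1^\top Q^{-1/2}A_0F$ and $\Phi=(\mathbf J\mathbf J^\top)^{-1/2}F$ expressed in that state. ∎

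In particular, $\delta_1<1$ holds exactly when every consistent $B$ has rank $n$. We work with (3) from now on.

**Necessary conditions.** A common certificate makes two competing demands. The feedback must grow with degree $d$ to dominate the uncertain drift. Each of its directional derivatives must also stay in a fixed cone to withstand the uncertain input matrix.

**Lemma 3.4.** Under Assumption 3.2, suppose some controller admits a common certificate $\mathbf V$. For every $\theta\in(0,1)$, there are a smooth $g:\mathbb R^n\to\mathbb R^n$, a constant $c>0$, and unit vectors $\nu(e)$ such that

$$
\nu(e)^\top g'(x)e\ge\theta|Dg'(x)e|+c|x|^{d-1}\qquad\text{for all }x\text{ and all }|e|=1. \tag{4}
$$

If $\mathbf V$ is $C^2$ and exponential, one can take $\nu(e)=Pe/|Pe|$ for some $P\succ0$.

*Proof.* For $x\ne\tilde x$ and equal external inputs, $\mathcal L\mathbf V$ is negative and affine in that input. Taking $\Upsilon=0$ gives $(\partial_x\mathbf V+\partial_{\tilde x}\mathbf V)S=0$. Since $S$ has rank $n$, we get $\mathbf V=W(x-\tilde x)$. Negativity also gives $\nabla W(e)\ne0$ for $e\ne0$.

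Put $\nu_e=\nabla W(e)/|\nabla W(e)|$ and $\mathsf d_e\phi(x)=\phi(x+e/2)-\phi(x-e/2)$. Maximizing $\mathcal L\mathbf V$ over $\Upsilon$ yields, at every $x$,

$$
\nu_e^\top(\mathsf d_ef_0+S\,\mathsf d_ek)+\sqrt{|\mathsf d_e\Phi|^2+|\mathsf d_ek|^2}\le0. \tag{5}
$$

The square root is at least $\theta|\mathsf d_ek|+\sqrt{1-\theta^2}\,|\mathsf d_e\Phi|$.

For unit $x,e$, the form $y\mapsto(x^\top y)^{d-1}e^\top y$ has a positive derivative at $x$ in direction $e$. Compactness and homogeneity, applied to the degree-$d$ monomials, give $|\Phi'(x)e|\ge c_1|x|^{d-1}|e|$ for all $x,e$. By Assumption 3.2, the odd part of $f_0$ has degree at most $d-1$. Its Jacobian is therefore bounded by $C\langle x\rangle^{d-2}$.

Let $\psi$ be an even, smooth, compactly supported probability density, and set

$$
\bar k(x)=\tfrac12\int\big(k(x+y)-k(-x-y)\big)\psi(y)\,dy,\qquad g=-S\bar k .
$$

Average (5) over the points $\pm(x+y)$ with weight $\psi(y)/2$. This replaces $k$ by $\bar k$ and cancels the even part of $f_0$. Next replace $e$ by $te$ with $|e|=1$, divide by $t$, and let $t\downarrow0$ along a sequence for which $\nu_{te}$ converges. Its limit $\nu(e)$ does not depend on $x$, and

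$$
\nu(e)^\top g'(x)e\ge\theta|\bar k'(x)e|+\int\Big(c_1\sqrt{1-\theta^2}\,|x+y|^{d-1}-C\langle x+y\rangle^{d-2}\Big)\psi(y)\,dy .
$$

The bracket is at least $2c|x+y|^{d-1}-C_1$, with $c,C_1$ independent of $\psi$. By convexity and evenness, $\int|x+y|^{d-1}\psi$ is at least both $|x|^{d-1}$ and $\int|y|^{d-1}\psi$. Choose $\psi$ so wide that $c\int|y|^{d-1}\psi\ge C_1$. Since $|Dg'e|\le|\bar k'e|$, we obtain (4).

If $\mathbf V$ is $C^2$ and exponential, the Hessian $P$ of $W$ at zero is positive definite, and $\nu_{te}\to Pe/|Pe|$. ∎

The next identity turns growth into a constraint on averaged Jacobians. Its weight is built from the map itself, so no homogeneity or upper growth bound is needed.

**Lemma 3.5.** Let $h:\mathbb R^n\to\mathbb R^n$ be smooth with $\langle h(x)\rangle\ge c\langle x\rangle^d$, and put $z=h/\langle h\rangle$. Fix $\lambda>(\ell-1)/d$ and a smooth $\chi\ge0$ that equals one on $|x|\le1$ and zero on $|x|\ge2$. For an $\ell$-dimensional subspace $E$ and $R\ge1$, define

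$$
\mathcal I[\phi]=\int_E\phi(x)\,\chi(x/R)\,\langle h(x)\rangle^{-1-\lambda}\,dx .
$$

Then, with $C$ independent of $E$ and $R$,

$$
\big|\mathcal I[h']e-(1+\lambda)\mathcal I[zz^\top h']e\big|\le CR^{\ell-1-\lambda d}|e|,\qquad e\in E. \tag{6}
$$

*Proof.* The derivative of $h\langle h\rangle^{-1-\lambda}$ in direction $e$ is

$$
\langle h\rangle^{-1-\lambda}\big(h'e-(1+\lambda)zz^\top h'e\big).
$$

Multiply by $\chi(x/R)$ and integrate by parts on $E$. The result has norm at most $C|e|R^{-1}\int_{E\cap\{R\le|x|\le2R\}}\langle h\rangle^{-\lambda}dx$, which gives (6). ∎

We choose $E$ by the following published result.

**Lemma 3.6** ([13], [14]). Any $n-\ell$ continuous maps $s_i$ on the Grassmannian of $\ell$-dimensional subspaces of $\mathbb R^n$, with $s_i(E)\in E$ for all $E$, have a common zero.

We can now prove the main theorem.

**Theorem 3.7.** Under Assumptions 3.1 and 3.2, suppose some controller admits a common certificate $\mathbf V$. Then:

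(a) $\eta_\ell\le\kappa_\ell\big(1+\frac{\ell-1}{d}\big)$ for $1\le\ell\le n$.

(b) $\delta_\ell\le\zeta_{\ell,d}<1$ for $2\le\ell\le n$.

(c) If $\mathbf V$ is $C^2$ and exponential, then $\delta_2\le\mu_d$.

*Proof.* We derive the bounds from (4) with $\theta=1$. Applying the argument to $\theta D$ and letting $\theta\uparrow1$ then proves the theorem.

Set $h=Dg$. Integrating (4) along a ray gives $|g(x)-g(0)|\ge c|x|^d/d$, so Lemma 3.5 applies. Fix $\lambda>(\ell-1)/d$ and let $\Gamma=\mathcal I[g']$. Applying $\mathcal I$ to (4) gives

$$
|\Gamma e|\ge\mathcal I\big[|h'e|\big]+c_0|e|,\qquad e\in\mathbb R^n. \tag{7}
$$

The contribution of the unit ball makes $c_0>0$ independent of $E$ and $R$. Hence $\|\Gamma^{-1}\|\le1/c_0$.

Let $\Pi\in\mathbb R^{n\times\ell}$ consist of the first $\ell$ columns of the identity. For fixed $R$, the matrix $\Gamma$ is continuous in $E$. Apply Lemma 3.6 to the orthogonal projections onto $E$ of its last $n-\ell$ rows. This gives a subspace $E$ with $\Gamma E=\operatorname{range}\Pi$.

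The matrix $L=\Gamma^{-1}D\Pi$ has its columns in $E$ and is bounded uniformly in $R$. Put $M(x)=h'(x)L$. From the definition of $L$, (6), and (7), respectively,

$$
\mathcal I[M]=D^2\Pi,\qquad
\mathcal I[zz^\top M]=\frac{D^2\Pi}{1+\lambda}+o(1),\qquad
\mathcal I\big[\mathbb E|M\omega|\big]\le\mathbb E|D\Pi\omega|\le\frac{\eta_\ell}{\sqrt\ell}, \tag{8}
$$

where $o(1)$ refers to $R\to\infty$.

*(a)* Since $|z|\le1$,

$$
\operatorname{tr}(\Pi^\top zz^\top M)\le|M^\top z|=\kappa_\ell\sqrt\ell\;\mathbb E|z^\top M\omega|\le\kappa_\ell\sqrt\ell\;\mathbb E|M\omega| .
$$

Apply $\mathcal I$ and let $R\to\infty$. By (8), $\eta_\ell^2/(1+\lambda)\le\kappa_\ell\eta_\ell$. Now let $\lambda\downarrow(\ell-1)/d$.

*(b)* Decreasing entries of $D$ preserves (4), so we may assume $\delta_1=\dots=\delta_\ell=\delta$. By symmetry,

$$
\mathbb E\big[Z\omega\omega^\top/|Z\omega|\big]=\operatorname{diag}(a+b,a,\dots,a).
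$$

Here $0<a\le1/\ell\le a+b$, because $1\le|Z\omega|\le d$. Multiplying by $Z$ and taking traces gives $\mathbb E|Z\omega|=a(d+\ell-1)+bd$.

By rotation invariance, for every unit $p\in\mathbb R^\ell$ we can write $aI+bpp^\top=\mathbb E[y(\omega)\omega^\top]$ with $|y(\omega)|=1$. Choose $p$ parallel to $\Pi^\top z$ and put $Y=(aI+bzz^\top)\Pi$. Then

$$
Y^\top Y=a^2I+(2ab+b^2|z|^2)\Pi^\top zz^\top\Pi\preceq(aI+bpp^\top)^2 .
$$

Hence $Y=Y_0(aI+bpp^\top)$ with $\|Y_0\|\le1$, and

$$
\operatorname{tr}(Y^\top M)=\mathbb E\big[(Y_0y(\omega))^\top M\omega\big]\le\mathbb E|M\omega| .
$$

By (8), $\ell\delta^2\big(a+b/(1+\lambda)\big)\le\delta$. Letting $\lambda\downarrow(\ell-1)/d$ gives $\delta\le\zeta_{\ell,d}$.

*(c)* Take $\ell=2$ and $\tilde g(y)=\Pi^\top g(P^{-1}\Pi y)$. For a unit $v\in\mathbb R^2$, apply (4) in the direction of $P^{-1}\Pi v$, for which $\nu=\Pi v$. This gives

$$
v^\top\tilde g'(y)v\ge\delta_2|\tilde g'(y)v|+c|y|^{d-1}. \tag{9}
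$$

In particular $\delta_2\le1$. Put $s=\sqrt{1-\delta_2^2}$.

Identify $\mathbb R^2$ with $\mathbb C$ and write $\tilde g'(y)v=av+b\bar v$. By (9), the circle $\{a+b\bar v^2:|v|=1\}$ lies in the sector $\{\xi:\operatorname{Re}\xi\ge\delta_2|\xi|\}$. This sector is convex and invariant under conjugation, so it also contains the circle of radius $|b|$ about $\operatorname{Re}a$. Thus $|b|\le s\operatorname{Re}a$. Since $\operatorname{tr}\tilde g'=2\operatorname{Re}a$,

$$
z^\top\tilde g'z\le\tfrac{1+s}2\operatorname{tr}\tilde g'\qquad\text{for }|z|\le1 .
$$

By (9), Lemma 3.5 applies to $\tilde g$ on $E=\mathbb R^2$, and $\mathcal I[\operatorname{tr}\tilde g']$ is bounded away from zero. Taking traces in (6) gives $1\le(1+\lambda)(1+s)/2$ for every $\lambda>1/d$. Hence $s\ge(d-1)/(d+1)$, which is $\delta_2\le\mu_d$. ∎

Beyond these limits, the failure is also visible in trajectories.

**Proposition 3.8.** Under Assumptions 3.1 and 3.2, suppose an inequality in Theorem 3.7(a) or (b) fails. For every controller, there are a piecewise constant switching among consistent plants and a bounded external input under which two bounded solutions stay a positive distance apart.

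*Proof.* Parts (a) and (b) use only the existence of unit vectors satisfying (5). Hence no such vector exists at some $e_0\ne0$.

Plants whose input matrix has rank $n$ are dense in (3). By compactness of the sphere, there are finitely many such plants, with closed-loop drifts $\phi_j$, and points $y_j$ with the following property. For every unit $\nu$, some $j$ satisfies

$$
\nu^\top\big(\phi_j(y_j+e)-\phi_j(y_j)\big)\ge c>0
$$

for all $e$ in a fixed ball about $e_0$.

Start from $\tilde x=y_1$ and $e=e_0$. On each successive interval of length $s$, select $j$ for the current direction $\nu$ of $e_0-e$, arbitrary if $e=e_0$. Use the external input to move $\tilde x$ along a segment to $y_j$ in time $s^2$, and then to hold it there.

The input cancels from $\dot e$, which is bounded independently of $s$ while $e$ is in the ball. Over one interval, $e$ therefore moves by $O(s)$, and $|e-e_0|^2$ changes by at most $-2cs|e-e_0|+Cs^2$. For small $s$, it follows that $|e-e_0|=O(s)$ for all time. ∎

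**Sufficient conditions.** Substituting $w=[(Dv)^\top\ 0]^\top+\hat w$ in (3) gives

$$
\dot x=f(x)+Gv+\bar B\hat w,\qquad G=I+\Xi D,\quad\|\Xi\|\le1 .
$$

Uniformly over the consistent plants, $\bar B$ is bounded and $\|f'(x)\|\le C\langle x\rangle^{d-1}$. Suppose a smooth map $h$ and a norm $\mathcal N$, smooth away from zero, satisfy

$$
\nabla\mathcal N(e)^\top Gh'(x)e\ge c\langle x\rangle^{d-1}|e|\qquad\text{for all }x\text{ and }e\ne0. \tag{10}
$$

Choose $v=-\tau h(x)$ with $\tau$ large. Integrating the closed-loop Jacobian from $\tilde x$ to $x$ gives $\mathcal L\mathcal N\le-|e|+C|\hat w-\hat{\tilde w}|$. By Young's inequality, the $C^1$ function $\mathcal N(e)^2$ satisfies (2). It therefore suffices to establish (10), in any linear coordinates.

Our building block is $q_p(x)=\langle x\rangle^{p-1}x$. Its Jacobian is symmetric, with eigenvalues between $\langle x\rangle^{p-1}$ and $p\langle x\rangle^{p-1}$. If $I\preceq K\preceq dI$, then $(d+1)e^\top Ke\ge|Ke|^2+d|e|^2$. This gives the Kantorovich inequality

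$$
e^\top q_d'(x)e\ge\mu_d|e|\,|q_d'(x)e|. \tag{11}
$$

**Lemma 3.9.** Split vectors into blocks $e_j$ and set $\mathcal N_0(e)=\sum_j|e_j|$. Give each block the weight $m_j=\mu_d$; scalar blocks may instead have $m_j=1$. Fix $\sigma\in[0,1)$. There are an analytic $h$ with $h(0)=0$ and a norm $\mathcal N$, smooth away from zero, such that (10) holds uniformly for all $G$ satisfying

$$
\mathcal N_0\big((G-I)y\big)\le\sigma\sum_jm_j|y_j|\qquad\text{for all }y. \tag{12}
$$

For a single block, $\mathcal N$ is Euclidean.

*Proof.* Let $h_0(x)=(q_d(x_j))_j$ and $h=h_0+\varepsilon q_d$. A subgradient $\nu$ of $\mathcal N_0$ at $e$ has $|\nu_j|\le1$ and $\nu_j^\top e_j=|e_j|$. With $a=(1-\sigma)\mu_d$, (11) and (12) give

$$
\nu^\top Gh_0'(x)e\ge a\sum_j|x_j|^{d-1}|e_j|,\qquad
\nu^\top Ge\ge a\mathcal N_0(e),\qquad
|\nu^\top Gx|\le2\sqrt n\,|x| .
$$

Now $q_d'=\langle x\rangle^{d-1}I+(d-1)\langle x\rangle^{d-3}xx^\top$. Putting $b=2d\sqrt n$ and $t_j=|x_j|/\langle x\rangle\le1$, we obtain

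$$
\nu^\top Gh'(x)e\ge\langle x\rangle^{d-1}\sum_j\big(at_j^{d-1}+\varepsilon a-\varepsilon bt_j\big)|e_j| .
$$

Let $t_*=a/(2b)$ and $\varepsilon=at_*^{d-1}/b$. Each bracket is at least $\varepsilon a/2$, whether $t_j\le t_*$ or $t_j>t_*$.

Finally, consider the norms $\mathcal N_s(e)=\sum_j(|e_j|^2+s^2|e|^2)^{1/2}$. As $s\to0$, every limit of their gradients along converging unit vectors is a subgradient of $\mathcal N_0$. The matrices $\langle x\rangle^{1-d}Gh'(x)$ form a bounded set. By compactness, (10) holds for $\mathcal N_s$ with $c=\varepsilon a/4$ once $s$ is small. ∎

**Theorem 3.10.** Let Assumption 3.1 hold, and set $\eta_0=\delta_{n+1}=0$.

(a) If $\eta_r^2+\delta_{r+1}^2/\mu_d^2<1$ for some $r\in\{0,\dots,n\}$, an analytic controller admits a common exponential certificate. For $r=0$, the certificate is quadratic.

(b) If $\delta_1<1$, one polynomial controller of degree at most $d+1$ makes every consistent plant $\delta$-ISS, each with its own quadratic certificate.

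*Proof.* *(a)* Make the first $r$ coordinates scalar blocks of weight one. Put the remaining coordinates, if any, in one block of weight $\mu_d$. Let $H$ multiply block $j$ by $\delta_j/m_j$, and let $\sigma^2=\sum_j(\delta_j/m_j)^2<1$. In the coordinates $Hx$, the gain is $I+H\Xi DH^{-1}$. By the Cauchy–Schwarz inequality,

$$
\mathcal N_0(H\Xi DH^{-1}y)\le\sigma|DH^{-1}y|\le\sigma\sum_jm_j|y_j| .
$$

Lemma 3.9 applies.

*(b)* Since $\|G-I\|<1$, all leading principal minors of $G$ are positive. Hence $G=L_1\Theta L_2^\top$, with $L_1,L_2$ unit lower triangular and $\Theta\succ0$ diagonal. The factors are continuous on the compact set of gains. Following [15], set $P=(L_1\Theta L_1^\top)^{-1}$, so that $PG$ is unit upper triangular.

Let $p$ be the odd member of $\{d,d+1\}$ and $H=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$. The entries of $H^{-1}PGH$ are $\varepsilon^{j-i}(PG)_{ij}$. One small $\varepsilon$ therefore gives $\|H^{-1}PGH-I\|\le1/(2p)$ for all $G$. The polynomial $h(x)=Hq_p(Hx)$ satisfies

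$$
e^\top PGh'(x)e=(He)^\top(H^{-1}PGH)\,q_p'(Hx)He\ge\tfrac12\langle Hx\rangle^{p-1}|He|^2 .
$$

Thus (10) holds for $\mathcal N(e)=(e^\top Pe)^{1/2}$. All constants are uniform in $G$, so one gain $\tau$ serves every plant. ∎

The two theorems give the following two-sided test.

**Corollary 3.11.** Let Assumptions 3.1 and 3.2 hold, and put $\ell=\min\{n,d\}$. Some controller admits a common certificate if $\eta_\ell<4/5$. None does if $\eta_\ell\ge\sqrt{2\pi}$. When $\delta_1=\dots=\delta_n=\delta$:

- A common quadratic certificate exists for $\delta<\mu_d$, and no common $C^2$ exponential certificate exists for $\delta>\mu_d$.
- A common certificate exists for $\delta<1/\sqrt\ell$, and none exists for $\delta\ge\sqrt{2\pi/\ell}$.
- One controller makes all consistent plants $\delta$-ISS for $\delta<1$.

*Proof.* Theorem 3.7(a) gives the necessary condition $\eta_\ell<2\sqrt{\pi/2}$. For sufficiency, use Theorem 3.10(a) with $r=\ell$. If $n>d$, then $\delta_{d+1}^2/\mu_d^2\le\eta_d^2/(d\mu_d^2)\le\frac9{16}\eta_d^2$, so $\eta_d<4/5$ suffices. For equal uncertainties, take $r=0$ or $r=n$ and use $\mu_d\ge1/\sqrt d$. The other claims are Theorems 3.7(c) and 3.10(b). ∎

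Every spectrum occurs in an actual experiment. For the plant $\dot x=D^{-1}u$, every smooth curve is a trajectory, so the samples of $x$ and $u$ can be prescribed freely. Take $T=N+n$, $\mathbf J$ of full row rank, $\mathbf U\mathbf J^\top=0$, $\mathbf U\mathbf U^\top=\Lambda=I$, and $\Delta=0$. Then $A_0=0$, both assumptions hold, and the spectrum is that of $D$.

**Proposition 3.12.** Fix $\ell$ and $\kappa<\kappa_\ell$. There are $n$ and a spectrum with $\eta_\ell>\kappa$ for which a common certificate exists at every degree $d$. Consequently, $\kappa_\ell$ in Theorem 3.7(a) cannot be replaced by a smaller constant independent of $n$ and $d$.

*Proof.* Choose unit vectors $a_1,\dots,a_n\in\mathbb R^\ell\times\{0\}\subset\mathbb R^n$ whose empirical distributions tend to the uniform one as $n\to\infty$. Move each by at most $1/n$ on the unit sphere of $\mathbb R^n$ so that $\Psi=[a_1\cdots a_n]$ is invertible. Then

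$$
\tfrac1n\Pi^\top\Psi\Psi^\top\Pi\to\tfrac1\ell I,\qquad
\sigma_n:=\max_{|y|=1}\tfrac1n\sum_i|a_i^\top y|\to\mathbb E|\omega_1| .
$$

The second limit holds because the functions $a\mapsto|a^\top y|$ are uniformly Lipschitz.

Fix $t>0$ with $\kappa<t/\sqrt\ell<\kappa_\ell$ and set $D=\frac tn\Psi\Psi^\top$. For large $n$, we have $t\sigma_n<1$, and eigenvalue interlacing gives $\eta_\ell>\kappa$. A common orthogonal transformation of the $a_i$ makes $D$ diagonal.

In the coordinates $\Psi^\top x$, the gain is $I+\frac tn\Psi^\top\Xi\Psi$. Every column of its second term has absolute sum at most $t\sigma_n$. Lemma 3.9 applies with scalar blocks, for every $d$. Letting $d\to\infty$ proves the last claim. ∎

**Remark 3.13.** The loss is specific to incremental stability. For every $\delta_1<1$, one has $x^\top Gq_d(x)\ge(1-\delta_1)\langle x\rangle^{d-1}|x|^2$. Hence $|x|^2$ is a common Lyapunov function for ordinary input-to-state stability under $v=-\tau q_d(x)$ with $\tau$ large.

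**Remark 3.14.** Assumption 3.2 cannot simply be dropped. For odd $d$, perform the experiment above on $\dot x=-\tau q_d(x)+D^{-1}u$. For large $\tau$, the plant supplies its own damping, and $k=0$ has a common quadratic certificate whatever the spectrum.

## IV. Case Study

We evaluate the bounds analytically for the spacecraft studied in [2]:

$$
\dot x_1=-\tfrac12x_2x_3+\tfrac{u_1}{200},\qquad
\dot x_2=\tfrac12x_1x_3+\tfrac{u_2}{200},\qquad
\dot x_3=\tfrac{u_3}{300}.
$$

The designer knows only a degree bound $d\ge2$. Choose samples with $\mathbf J$ of full row rank, $\mathbf U\mathbf J^\top=0$, and $\mathbf U\mathbf U^\top=B^{-2}$. Let the noise bound be $\Lambda=\delta I$ and the realized noise be zero. Then $A_0=A$ and $B_0=B$, both assumptions hold, and $\delta_1=\delta_2=\delta_3=\delta$.

For $\delta\ge1$, the unactuated plant $(A,0)$ is consistent. It has a continuum of equilibria, so no controller makes it $\delta$-ISS. By Theorem 3.10(b), the threshold for $\delta$-ISS control is exactly one.

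The threshold for common smooth exponential certificates, the class used in [2], is exactly $\mu_d$. For arbitrary common certificates, it lies between $\max\{\mu_d,1/\sqrt3\}$ and

$$
\zeta_{3,d}=\frac{2(d+2)}{3\big(d+\operatorname{arcosh}(d)/\sqrt{d^2-1}\big)} .
$$

This formula follows because $\omega_1$ is uniform on $[-1,1]$ when $\ell=3$.

| Degree bound $d$ | Common smooth exponential certificate | Any common certificate | One controller for all plants |
|---|---|---|---|
| 2 | 0.943 | 0.942 to 0.967 | 1 |
| 4 | 0.800 | 0.800 to 0.883 | 1 |
| 8 | 0.629 | 0.628 to 0.799 | 1 |
| 16 | 0.471 | 0.577 to 0.740 | 1 |
| $\to\infty$ | 0 | 0.577 to 0.667 | 1 |

Control and common certification already separate at $d=2$. For $d\ge10$, all three thresholds differ. Enlarging the dictionary thus reduces the noise that smooth exponential certificates can tolerate, even though the plant and the uncertainty in its input matrix stay the same.

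## V. Conclusion

For fully actuated polynomial plants under Assumptions 3.1 and 3.2, the Euclidean norm of the largest $\min\{n,d\}$ input uncertainties decides, up to a universal factor, whether a static controller admits a common $\delta$-ISS Lyapunov function. For equal uncertainties, plant-dependent certificates tolerate more noise by a factor of order $\sqrt{\min\{n,d\}}$. The exact threshold for arbitrary common certificates at fixed $n$ and $d$ remains open. Our impossibility results do not cover dynamic controllers or external inputs confined to a prescribed bounded set.
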